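# Sharp Sample Size Exponents for Estimating Combination Therapies through Monotone Outcome Weighted Losses

Claude

*Autonomous unpublished manuscript*

**Summary.** The outcome weighted Hamming loss can recommend the wrong combination of $K$ treatments when the treatments interact. Liang, Ye and Fu suggested higher order Hamming losses as a compromise between the Hamming loss and the 0-1 loss. We determine the cost of every such compromise when interactions are pairwise. Suppose that the recommended rule may lose a fraction $r$ of the gap between the best and the worst combination. Among all losses that are nondecreasing in the number of mismatched treatments, the smallest sufficient sample size is $2^{K\{1-H_2(r/(1+r))\}+o(K)}$, where $H_2$ is the binary entropy. A Hamming ball loss attains this exponent. Below it, one response with a fixed effect size defeats every such loss with probability tending to one. The higher order Hamming losses have the strictly larger exponent $(1-r)/(1+r)$. Monotonicity is the obstacle, since a signed combination of the first two Hamming losses needs only polynomially many patients.

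## 1 Introduction

Chronic diseases such as type 2 diabetes are often managed with several drugs at once. With $K$ drugs there are $2^K$ combinations, and few patients in a trial receive exactly the combination that a given rule recommends. Outcome weighted learning with the 0-1 loss [1] evaluates the rule using only those patients.

Liang, Ye and Fu [2] give partial credit instead: a patient counts more toward a rule when more of the assigned drugs agree with the recommendation. Their Hamming loss is Fisher consistent when interactions are small. For larger interactions they suggest the $\tau$th order Hamming loss, which moves from the Hamming loss at $\tau=1$ to the 0-1 loss at $\tau=K$.

This raises a question. If drugs interact only in pairs, how much partial credit can be given, and how many patients does it save? A pairwise response has $O(K^2)$ coefficients, so one might expect $\tau=2$, or some better designed loss of the same kind, to work with polynomially many patients.

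We show that none does, and we find the exact exponents. For $0<r<1$, define
$$
\mathsf E_{\rm mon}(r)=1-H_2\!\left(\frac r{1+r}\right),\qquad \mathsf E_{\rm Ham}(r)=\frac{1-r}{1+r}.
$$
To lose at most a fraction $r$ of the response range, the best monotone loss needs $2^{K\mathsf E_{\rm mon}(r)+o(K)}$ patients. The best higher order Hamming loss needs $2^{K\mathsf E_{\rm Ham}(r)+o(K)}$.

| $r$ | 0.05 | 0.10 | 0.25 | 0.50 |
|---|---|---|---|---|
| $\mathsf E_{\rm Ham}(r)$ | 0.90 | 0.82 | 0.60 | 0.33 |
| $\mathsf E_{\rm mon}(r)$ | 0.72 | 0.56 | 0.28 | 0.08 |

Section 2 reviews related work, and Section 3 defines the losses. Section 4 states the results, of which Theorem 3 is the main one. Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Review

Outcome weighted learning [1] and residual weighted learning [3] turn treatment selection into weighted classification. For combinations, Xu et al. [4] remove the small interaction condition of [2] by using a nonconvex surrogate of the 0-1 loss. They prove Fisher consistency under arbitrary interactions, and consistency for fixed $K$. Xu, Fu and Qu [5] model the response directly. These results do not describe the losses between the two endpoints.

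In supervised multi-label classification, Dembczyński et al. [6] bound the regret from exchanging the Hamming and 0-1 losses. Hüllermeier et al. [7] study general monotone losses between the two, including the family in [2]. Nowak-Vila, Bach and Rudi [8] relate the statistical cost of discrete losses to their factorizations. In these works the correct labels are observed.

Low order structure is known to permit polynomial sample sizes. Examples include the pseudoinverse estimator of Swaminathan et al. [9], its counterpart for low order interference [10], and uniform estimation of Boolean polynomials [11]. The signed loss below is a special case of the pseudoinverse construction, and we use it only as a benchmark.

It is also known that nonnegative weights cannot extrapolate [12], that random cube vertices cover a given point at an entropy threshold [13], and that importance sampling needs a sample size exponential in a Kullback–Leibler divergence [14]. These ideas concern fixed targets, and they underlie our Theorem 5. They do not determine the behavior of a minimizer over all $2^K$ combinations. Such a minimizer can select a combination unusually close to several patients, and it need not estimate any value accurately.

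Three issues therefore remain, and to our knowledge none has been settled:

1. The exact regret of an intermediate loss under pairwise interactions.
2. The best sample size attainable by minimizing any monotone loss.
3. Whether the higher order Hamming losses attain that sample size.

## 3 Method

### 3.1 Outcome weighted learning with a mismatch loss

We observe $n$ independent copies of $(X,A,R)$, consisting of covariates, a combination in $\mathcal A=\{-1,1\}^K$ with $K\ge2$, and an outcome. Except in Theorem 5, $A$ is uniform and independent of $X$. The response $\mu(a,x)=E[R\mid A=a,X=x]$ is *pairwise* if
$$
\mu(a,x)=\mu_0(x)+\underbrace{\sum_j\theta_j(x)a_j}_{\mu_1(a,x)}+\underbrace{\sum_{j<k}\theta_{jk}(x)a_ja_k}_{\mu_2(a,x)}.
$$
A rule $D$ has value $V(D)=E\mu(D(X),X)$. Write $V^*$ for the optimal value, and define the response range
$$
\Omega=E\Big[\max_a\mu(a,X)-\min_a\mu(a,X)\Big].
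$$

Let $h(a,d)$ count the coordinates in which $a$ and $d$ differ. A loss is a function $\ell:\{0,\dots,K\}\to\mathbb R$, and it is *monotone* if it is nondecreasing. The estimated rule $\hat D$ minimizes
$$
\sum_{i=1}^n (R_i-b)\,\ell\{h(A_i,D(X_i))\} \tag{1}
$$
over a finite class $\mathcal D$, with the constant propensity omitted. The baseline $b$ is a constant, and $b=0$ gives the weights of [2]. Ties are broken by an independent, uniformly random priority order on $\mathcal D$.

Let $Z$ be uniform on $\mathcal A$, and let $h_Z$ count its negative entries. Define
$$
m_1=-E[Z_1\ell(h_Z)],\qquad m_2=-E[Z_1Z_2\ell(h_Z)].
$$
Every nonconstant monotone loss has $m_1>0$. Whenever $m_1>0$, put
$$
\rho(\ell)=\frac{m_2}{m_1},\qquad r(\ell)=\frac{1-\max\{\rho(\ell),0\}}{1+\max\{\rho(\ell),0\}},\qquad
\Lambda(\ell)=\min_{t\in\mathbb R}\max\{Eu_t(h_Z)^2,\|u_t\|_\infty\},
$$
where $u_t=(t-\ell)/m_1$. The loss multiplies interactions by $\rho(\ell)$ relative to the linear effects, and $\Lambda(\ell)$ controls its sampling error.

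### 3.2 Three kinds of losses

The $\tau$th order Hamming loss of [2] is
$$
\ell_\tau(h)=1-\binom{K-h}{\tau}\Big/\binom K\tau .
$$
The *ball loss* of radius $k$ is $I\{h>k\}$. The *signed loss*, which is not monotone for $K>2$, is
$$
(K-1)\ell_2(h)-(K-2)\ell_1(h)=h(K+1-h)/K.
$$
Write $p_k=2^{-K}\binom{K-1}k$ and $\rho_k=1-2k/(K-1)$. The Appendix verifies the following values.

**Table 1.** Bias and sampling cost of the losses.

| Loss | $\rho(\ell)$ | $r(\ell)$ | Upper bound on $\Lambda(\ell)$ |
|---|---|---|---|
| Order $\tau$ Hamming | $\frac{\tau-1}{K-1}$ | $\frac{K-\tau}{K+\tau-2}$ | $K^22^\tau$ |
| Ball, $k\le (K-1)/2$ | $\rho_k$ | $\frac{k}{K-1-k}$ | $K/p_k$ |
| Signed | $1$ | $0$ | $K(K+1)/2$ |

## 4 Theoretical result

We first consider an unlimited sample. We then give sufficient sample sizes and matching necessary ones.

### 4.1 Regret of the population rule

**Theorem 1 (Exact worst-case regret).** *Let $\ell$ be monotone and nonconstant. Over all pairwise responses with $0<\Omega<\infty$, and all unrestricted minimizers $D_\ell$ of the expectation of (1),*
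$$
\sup\frac{V^*-V(D_\ell)}{\Omega}=r(\ell).
$$
*In particular, the only monotone losses that are Fisher consistent for all pairwise responses are the increasing affine transformations of the 0-1 loss.*

Thus the second order Hamming loss can lose a fraction $1-2/K$ of the range under second order interactions. The examples attaining the supremum in the limit have only two active drugs.

### 4.2 Sufficient sample size

**Theorem 2 (Finite sample regret).** *Suppose that $\mu$ is pairwise and $E[e^{|R-b|/\sigma}\mid A,X]\le2$. Let $\ell$ have $m_1>0$ and $0\le\rho(\ell)\le1$. For $0<\delta<1$, put $t=\log(2|\mathcal D|/\delta)$. With probability at least $1-\delta$,*
$$
\max_{D\in\mathcal D}V(D)-V(\hat D)\le r(\ell)\Omega+8\sigma\sqrt{\frac{\Lambda(\ell)t}{n}}+4\sigma\frac{\Lambda(\ell)t}{n}.
$$
*Consequently, fix $r\in(0,1)$ and suppose that $\log|\mathcal D|$ and $\sigma/\Omega$ are at most $2^{o(K)}$. If $n\ge2^{cK}$, the left side is at most $r\Omega$ with probability tending to one,*

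* *for a suitable ball loss, when $c>\mathsf E_{\rm mon}(r)$;*
* *for a suitable $\ell_\tau$, when $c>\mathsf E_{\rm Ham}(r)$.*

For the signed loss, the same bound gives regret $\epsilon\le\sigma$ with $O(\sigma^2K^2t/\epsilon^2)$ patients.

### 4.3 Necessary sample size

The lower bounds need no covariates. We take $\mathcal D=\mathcal A$, write $\hat d$ for the selected combination, and assume
$$
R_i=\mu(A_i)+\xi_i, \tag{2}
$$
where the $\xi_i$ are independent standard normal variables, independent of the assignments.

**Theorem 3 (All monotone losses).** *Fix $r\in(0,1)$ and $c<\mathsf E_{\rm mon}(r)$. There are constants $\eta\in(0,1]$ and $\gamma>0$ such that, for every sufficiently large $K$, some pairwise response with $|\mu|\le\eta$ and $\Omega\ge\eta/2$ has the following property. For every monotone $\ell$, every $b\in\mathbb R$ and every $n\le2^{cK}$,*
$$
P\{V^*-V(\hat d)\le r\Omega\}\le e^{-\gamma K}.
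$$

The response does not depend on $\ell$, $b$ or $n$. The conclusion therefore holds even if the loss and baseline are chosen with knowledge of the true response, which covers residual weighting with the true mean.

**Theorem 4 (Higher order Hamming losses).** *Fix $r\in(0,1)$ and $c<\mathsf E_{\rm Ham}(r)$. There is $\eta\in(0,1]$ and, for every sufficiently large $K$, a pairwise response with $|\mu|\le\eta$ and $\Omega\ge\eta/2$ such that*
$$
P\{V^*-V(\hat d)\le r\Omega\}\longrightarrow0\qquad(K\to\infty),
$$
*uniformly over the losses $\ell_1,\dots,\ell_K$, baselines $|b|\le1$ and sample sizes $n\le2^{cK}$.*

These responses satisfy the assumptions of Theorem 2, so both exponents are exact. Since $H_2(p)>2p$ for $0<p<1/2$, the higher order Hamming losses are suboptimal by an exponential factor at every $r\in(0,1)$.

The proof of Theorem 3 writes a monotone loss as a mixture of ball losses. Balls containing many patients behave like their expectations, which attenuate interactions. A change of measure removes the signal from the remaining balls at a small cost, however large their weights are. What is left is symmetric noise plus an attenuated response. We construct the response so that a finite set of relabelings of the drugs rules out every good combination as a maximizer.

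### 4.4 Other losses and designs

If only two combinations are compared, a simpler argument needs neither symmetry nor noise. Call a loss $\ell(a,d)$ *coordinatewise monotone* if replacing $d_j$ by $a_j$ never increases it. Under a design $\pi$ with full support, use the weights $(R_i-b)/\pi(A_i)$.

**Theorem 5 (Comparison of two combinations).** *Let $1\le k\le(K-1)/2$ and $n\le1/(4Kp_k)$. For every such design, coordinatewise monotone loss and baseline, there are a noiseless pairwise response and a class $\mathcal D$ of two combinations for which, with probability at least $1/4$,*
$$
\max_{d\in\mathcal D}V(d)-V(\hat d)=\frac{k}{K-1-k}\,\Omega>0 .
$$

This matches the bias of the ball loss in Table 1 exactly, and the bound on its sampling cost within a factor $4K^2$.

## 5 Conclusions and discussions

Under pairwise interactions, monotone partial credit lowers the exponent of the required sample size but never makes it zero. Moreover, $\mathsf E_{\rm mon}(r)\to1$ as $r\to0$, so the saving in the exponent disappears when near optimality is required. To accommodate pairwise interactions, it is far cheaper to subtract one Hamming loss from another than to raise $\tau$.

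The results have limitations. Theorems 3 and 4 concern exact minimizers of (1) under uniform randomization. They are not lower bounds for arbitrary estimators, as the signed loss shows. They are also asymptotic: the effect size is independent of $K$ but may be small, and the required $K$ may be large. Theorems 1 and 5 and the inequality in Theorem 2 apply at finite $K$.

The lower bounds also apply to any class of higher order responses, since it contains the pairwise ones. We have not determined the exact exponents for those classes.

## Appendix: Proof of Theorems

We use Bernstein's inequality [15, Theorem 2.10] in the following form. If independent variables satisfy $E|U_i|^j\le j!\,v\,a^j$ for all integers $j\ge2$, then
$$
P\Big\{\Big|\sum_{i=1}^n(U_i-EU_i)\Big|>a(2\sqrt{nvt}+t)\Big\}\le2e^{-t}. \tag{3}
$$

### A.1 Table 1 and Theorems 1 and 2

Writing $A_j=Z_jd_j$ gives, for every pairwise $\mu$,
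$$
E[\mu(A)\ell\{h(A,d)\}]=\text{const}-m_1\mu_1(d)-m_2\mu_2(d). \tag{4}
$$
Throughout, "const" denotes a term that does not depend on $d$.

For the ball loss, changing $Z_1$ matters exactly when $k$ of the other $K-1$ entries are negative. On that event $Z_2$ has mean $\rho_k$. Hence $m_1=p_k$ and $m_2=p_k\rho_k$. For $k\le(K-1)/2$,
$$
P(h_Z\le k)\le(k+1)2^{-K}\binom Kk\le Kp_k,
$$
which gives $\Lambda\le K/p_k$.

A general monotone loss has increments $\beta_k=\ell(k+1)-\ell(k)\ge0$ and equals $\ell(0)+\sum_k\beta_kI\{h>k\}$. Therefore
$$
m_1=\sum_{k=0}^{K-1}\beta_kp_k,\qquad \rho(\ell)=\frac{\sum_k\beta_kp_k\rho_k}{\sum_k\beta_kp_k}. \tag{5}
$$

Next, $1-\ell_\tau(h_Z)$ is the average of $\prod_{j\in J}(1+Z_j)/2$ over sets $J$ of size $\tau$. It lies in $[0,1]$ and has mean $2^{-\tau}$, with $m_1=2^{-\tau}\tau/K$ and $m_2=m_1(\tau-1)/(K-1)$. For the signed loss, a suitable $t$ gives $u_t=\sum_jZ_j+\sum_{j<k}Z_jZ_k$. These facts give the other two rows of Table 1.

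**Proof of Theorem 1.** Put $\rho=\rho(\ell)$. By (4), the population rule maximizes $g=\mu_1+\rho\mu_2$ at almost every $x$. Since $\mu_1$ is odd and $\mu_2$ is even,
$$
g(d)=\tfrac{1+\rho}2\mu(d)-\tfrac{1-\rho}2\mu(-d)+\text{const}.
$$
For $0\le\rho\le1$ and any $d,d'$, it follows that
$$
\mu(d')-\mu(d)\le\frac2{1+\rho}\{g(d')-g(d)\}+\frac{1-\rho}{1+\rho}(\max\mu-\min\mu). \tag{6}
$$
Averaging over $X$ proves the upper bound.

For sharpness, take $\mu(a)=\lambda(a_1-a_2)+a_1a_2$ with $0\le\rho<\lambda\le1$. The population rule selects $(a_1,a_2)=(1,-1)$. Its regret is $2-2\lambda$, and the range is $2+2\lambda$. Let $\lambda\downarrow\rho$. If $\rho<0$, the response $a_1a_2$ gives regret equal to the range.

Finally, (5) shows that $\rho=1$ exactly when $\beta_k=0$ for all $k\ge1$. ∎

**Proof of Theorem 2.** Let $u$ attain the minimum defining $\Lambda$. The rule $\hat D$ maximizes the sample mean of $(R-b)u\{h(A,D(X))\}$. By (4), its expectation is $Eg(D(X),X)$ plus a constant. Its $j$th absolute moment is at most $j!\sigma^j\Lambda^{j-1}$.

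Apply (3) with $v=1/\Lambda$ and $a=\sigma\Lambda$. With probability at least $1-\delta$, every sample mean is within $2\sigma\sqrt{\Lambda t/n}+\sigma\Lambda t/n$ of its expectation. Inequality (6) now gives the stated bound.

For the consequences, choose $r'<r$ whose corresponding exponent is still below $c$. Take $\delta=1/K$ and, respectively,
$$
k=\Big\lfloor\frac{(K-1)r'}{1+r'}\Big\rfloor,\qquad \tau=1+\Big\lceil\frac{(K-1)(1-r')}{1+r'}\Big\rceil .
$$
In each case $r(\ell)\le r'$. By Table 1 and Stirling's formula, the remaining terms are $o(\Omega)$. ∎

### A.2 The response for Theorems 3 and 4

Fix $0<\lambda_0<\lambda<(1-r)/(1+r)$. Choose $\zeta>0$ with $(1-\lambda-\zeta^2)/(1+\lambda)>r$. Put $\epsilon=(\lambda-\lambda_0)\zeta/12$, and choose $B$ so large that
$$
T=\sum_{j=1}^B\frac1j\quad\text{satisfies}\quad \frac3T\le6\epsilon .
$$
None of these constants depends on $K$, which is assumed large.

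Form $B$ disjoint blocks of $\lfloor K/B\rfloor$ drugs, and let $\bar a_j$ be the mean of $a$ on block $j$. Define
$$
L(a)=\frac1T\sum_{j=1}^B\frac{\bar a_j}{j},\qquad M(a)=\frac1T\sum_{j=1}^B\frac{(-1)^{j+1}\bar a_j}{j},\qquad f=\frac{\lambda L+M^2}{2}.
$$
The response is $\mu=\eta f$, with $\eta$ chosen later. It is pairwise, and $|f|\le1$.

Alternating block signs, with a suitable overall sign, give $\max 2f\ge1$. Also $-\lambda\le\min2f\le T^{-2}-\lambda<0$, where the upper bound comes from the all-negative combination. Hence $\Omega\ge\eta/2$. If $|M(d)|\le\zeta$, then $2f(d)\le\lambda+\zeta^2$, so the regret of $d$ exceeds $r\Omega$. It therefore suffices to bound $P(\hat d\in\mathcal S)$, where
$$
\mathcal S=\{d:|M(d)|>\zeta\}.
$$

The squared coefficients of $L$, and those of $M$, sum to at most $2B/K$. Hoeffding's inequality gives
$$
P\{|L(Z)|>t\},\ P\{|M(Z)|>t\}\le2e^{-t^2K/(4B)}. \tag{7}
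$$

Let $\mathcal G$ be the set of $2^BB!$ maps that permute the blocks and reverse the signs of some of them.

**Lemma 1.** *Let $g=(\lambda L+\rho M^2)/2$ with $-1\le\rho\le\lambda_0$. For every $d\in\mathcal S$, some $\Pi\in\mathcal G$ satisfies $g(\Pi d)>g(d)+3\epsilon$.*

*Proof.* Choose $\Pi$ so that the block means of $\Pi d$ are $y_1\ge\dots\ge y_B\ge0$. The alternating series bound gives $|M(\Pi d)|\le1/T$.

We have $|L|+|M|=\max\{|L+M|,|L-M|\}$. The form $L+M$ involves only odd blocks, and $L-M$ involves only even blocks. By rearrangement,
$$
|L(d)|+|M(d)|\le\frac2T\sum_{j=1}^B\frac{y_j}{2j-1}
=L(\Pi d)+\frac1T\sum_{j=1}^B\frac{y_j}{j(2j-1)}\le L(\Pi d)+\frac2T .
$$
Since $\rho M(d)^2\le\lambda_0|M(d)|$ and $\rho M(\Pi d)^2\ge-1/T$,
$$
2\{g(\Pi d)-g(d)\}\ge(\lambda-\lambda_0)|M(d)|-3/T>6\epsilon.\qquad∎
$$

Call a random function on $\mathcal A$ *invariant* if its law is unchanged by signed permutations of the coordinates.

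**Lemma 2.** *Let $F_0$ be invariant, let $s>0$ be a constant, and let $g$ be as in Lemma 1. Outside an event of probability at most $2|\mathcal G|\exp\{-\epsilon^2K/(1152B^2)\}$, no point of $\mathcal S$ comes within $2\epsilon s$ of the maximum of $F_0+sg$.*

*Proof.* For a signed permutation $\Gamma$, put $\Phi(\Gamma)=\max_d\{F_0(d)+sg(\Gamma d)\}$. Changing one coordinate changes $g$ by at most $6B/K$.

We use Maurey's martingale argument [16]. Fix $F_0$, choose $\Gamma$ uniformly, and reveal the source and sign of each output coordinate in turn. The completions of any two choices at one step can be paired so that they differ in at most two output coordinates. The martingale increments of $\Phi(\Gamma)$ are therefore at most $12Bs/K$ in absolute value.

For fixed $\Pi$, both $\Gamma$ and $\Pi\Gamma$ are uniform. Applying Azuma's inequality to each, with deviation $\epsilon s/2$, gives
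$$
P\{\Phi(\Pi\Gamma)>\Phi(\Gamma)+\epsilon s\}\le2\exp\{-\epsilon^2K/(1152B^2)\}.
$$
Now average over $F_0$. By invariance, $(\Phi(\Pi\Gamma),\Phi(\Gamma))$ has the law of $(\Phi(\Pi),\Phi(\mathrm{id}))$. Outside an event of the stated probability, $\Phi(\Pi)\le\Phi(\mathrm{id})+\epsilon s$ for all $\Pi\in\mathcal G$.

Any $d$ within $2\epsilon s$ of the maximum then satisfies
$$
F_0(d)+sg(\Pi d)\le\Phi(\Pi)\le F_0(d)+sg(d)+3\epsilon s
$$
for every $\Pi\in\mathcal G$. Lemma 1 shows that $d\notin\mathcal S$. ∎

### A.3 Thick and thin layers

For $0\le k\le K-1$, define
$$
\psi_k(h)=\begin{cases}I\{h\le k\},&k\le(K-1)/2,\\-I\{h>k\},&k>(K-1)/2,\end{cases}
\qquad v_k=P\{\psi_k(h_Z)\ne0\}.
$$
We have $v_k=v_{K-1-k}$ and $p_k=p_{K-1-k}$. The sequence $v_k$ increases toward the middle.

**Lemma 3.** *There is $C_0=C_0(B,\epsilon)\ge1$ such that, with probability at least $1-e^{-K}$,*
$$
\Big|\sum_if(A_i)\psi_k\{h(A_i,d)\}-nE[f(A)\psi_k\{h(A,d)\}]\Big|\le\epsilon np_k
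$$
*for all $d$ and all $k$ with $nv_k\ge C_0K$.*

*Proof.* Put $\kappa=p_k/v_k$. We first show that
$$
\log(2/v_k)\le CK\kappa^2 \tag{8}
$$
for an absolute constant $C$. By symmetry, assume $y=K-2k\ge1$, and let $Y=\sum_jZ_j$. Since $Kp_k=E[Y I\{Y\ge y\}]$,
$$
K\kappa=E[Y\mid Y\ge y]\ge\max\{y,E|Y|\}\ge\max\{y,\sqrt{K/3}\}.
$$
The last step follows from Hölder's inequality and $EY^4\le3K^2$.

Put $t=(y+2\sqrt K)/K$. If $t\le1$, independent signs with mean $t$ have sum at least $y$ with probability at least $3/4$, by Chebyshev's inequality. Changing measure and applying Cauchy–Schwarz gives $9/16\le v_k(1+t^2)^K$. If $t>1$, use $v_k\ge2^{-K}$. In both cases $\log(1/v_k)\le1+Kt^2$, which proves (8).

By (7) and $|f|\le\max\{|L|,|M|\}$, there is $C_B$ with $E\exp\{Kf(A)^2/C_B\}\le2$. Conditioning on an event of probability $v_k$ raises this bound to at most $2/v_k$. Jensen's inequality then gives
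$$
E\left[\exp\left\{\frac{Kf(A)^2}{C_B\log_2(2/v_k)}\right\}\ \middle|\ \psi_k\{h(A,d)\}\ne0\right]\le2.
$$
Together with (8), this implies $E|f\psi_k|^j\le j!\,v_k(C_1\kappa)^j$ for $j\ge2$, where $C_1$ depends only on $B$.

Apply (3) with $t=2K$. The deviation is at most $C_1np_k(2\sqrt{2/C_0}+2/C_0)$, which is at most $\epsilon np_k$ for large $C_0$. A union bound over at most $K2^K$ pairs completes the proof. ∎

Call $k$ *thick* if $nv_k\ge C_0K$, and *thin* otherwise. For a monotone loss, define
$$
s=\eta n\sum_{k\ \rm thick}\beta_kp_k,\qquad
\bar\rho=\frac{\sum_{k\ \rm thick}\beta_kp_k\rho_k}{\sum_{k\ \rm thick}\beta_kp_k}\quad\text{when }s>0.
$$

**Lemma 4.** *There are $\eta\in(0,1]$ and $\gamma>0$, depending only on the constants of Section A.2, such that the following holds for large $K$. For all $n$, $b$ and monotone $\ell$, if $s=0$ or $\bar\rho\le\lambda_0$, then $P(\hat d\in\mathcal S)\le e^{-\gamma K}$.*

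*Proof.* Let $w=\sum_k\beta_k\psi_k$, which equals $-\ell$ up to a constant. Write $f_i=f(A_i)$. Then $\hat d$ maximizes
$$
F(d;\xi)=\sum_i(\xi_i-b+\eta f_i)\,w\{h(A_i,d)\}.
$$
Split $w=w^++w^\circ+w^-$. Here $w^+\ge0$ contains the thin indices $k\le(K-1)/2$, $w^-\le0$ contains the other thin indices, and $w^\circ$ contains the thick indices.

Let $N^+$ and $N^-$ be the unions of the supports of the $\psi_k$ in the two thin groups. Those groups are an initial and a final segment of the indices. Consequently, $N^+$ and $N^-$ are disjoint, and:

* on $N^+$, both $w^\circ$ and $w^-$ take their largest values;
* on $N^-$, both $w^\circ$ and $w^+$ take their smallest values;
* elsewhere, $w^+=w^-=0$.

*Step 1: a criterion with no signal in the thin layers.* Define
$$
F_0(d;\xi)=\sum_i\big[(\xi_i-b)w-\eta w^++\eta w^-\big]\{h(A_i,d)\},
$$
$$
\tilde F(d;\xi)=F_0(d;\xi)+\eta\sum_if_iw^\circ\{h(A_i,d)\}.
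$$
The function $F_0$ is invariant. Let $\tilde d(\xi)$ maximize $\tilde F$, using the same priority order as $\hat d$.

If $s=0$, then $\tilde F=F_0$, so $\tilde d$ is uniform and (7) applies. If $s>0$, Lemma 3 and (4) show that, with probability at least $1-e^{-K}$,
$$
\max_d|\tilde F(d)-F_0(d)-sg(d)-\text{const}|\le\epsilon s,\qquad g=(\lambda L+\bar\rho M^2)/2.
$$
On this event $\tilde d$ is within $2\epsilon s$ of the maximum of $F_0+sg$, so Lemma 2 applies. In either case,
$$
P(\tilde d\in\mathcal S)\le e^{-\gamma_0K} \tag{9}
$$
for large $K$, with $\gamma_0>0$ independent of $\eta$, $n$, $b$ and $\ell$.

*Step 2: comparison of the maximizers.* For each fixed $d$, define a shift that depends only on the assignments:
$$
\vartheta_i^d=\begin{cases}\eta(1+f_i),&h(A_i,d)\in N^+,\\-\eta(1-f_i),&h(A_i,d)\in N^-,\\0,&\text{otherwise}.\end{cases}
$$
Direct subtraction gives
$$
\tilde F(d';\xi+\vartheta^d)-F(d';\xi)=\eta\sum_ie_i\{h(A_i,d')\},
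$$
where, in the same three cases,
$$
e_i=\begin{cases}(1+f_i)w^\circ+2w^-,\\-(1-f_i)w^\circ-2w^+,\\-(1+f_i)w^++(1-f_i)w^-.\end{cases}
$$
Since $|f_i|\le1$, the three properties above show that every $e_i$ attains its maximum at $h(A_i,d)$. The whole difference is therefore maximized at $d'=d$. Thus, including in the case of ties,
$$
\hat d(\xi)=d\quad\Longrightarrow\quad\tilde d(\xi+\vartheta^d)=d. \tag{10}
$$

*Step 3: the cost of the shift.* Let $Q_d=\exp\{\langle\vartheta^d,\xi\rangle-\|\vartheta^d\|_2^2/2\}$. Apply (10) and the Gaussian change of measure, conditionally on the assignments and the priority order. For $q\ge2$, Hölder's inequality gives
$$
P(\hat d\in\mathcal S)\le\sum_{d\in\mathcal S}E[Q_dI\{\tilde d=d\}]
\le\Big(\sum_dEQ_d^q\Big)^{1/q}P(\tilde d\in\mathcal S)^{1-1/q}. \tag{11}
$$
The number of $i$ with $h(A_i,d)\in N^+\cup N^-$ is binomial with mean at most $2C_0K$. Since $|\vartheta_i^d|\le2\eta$,
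$$
EQ_d^q=E\exp\{q(q-1)\|\vartheta^d\|_2^2/2\}\le\exp\{2C_0K(e^{2q^2\eta^2}-1)\}.
$$
First choose $q\ge2$ with $(\log4)/q\le\gamma_0/4$. Then choose $\eta$ so small that the last bound is at most $2^K$. Equations (9) and (11) give
$$
P(\hat d\in\mathcal S)\le4^{K/q}e^{-\gamma_0K/2}\le e^{-\gamma_0K/4}.\qquad∎
$$

### A.4 Theorems 3, 4 and 5

Put $J(t)=1-H_2\{(1-t)/2\}$. This function increases on $[0,1]$, and $J\{(1-r)/(1+r)\}=\mathsf E_{\rm mon}(r)$.

**Proof of Theorem 3.** In Section A.2, choose $\lambda_0$ with $J(\lambda_0)\ge c$. Then $n\le2^{KJ(\lambda_0)}$. For a thick $k\le(K-1)/2$, the binomial tail bound gives
$$
2^{-KJ(\lambda_0)}\le1/n\le v_k\le2^{-KJ(1-2k/K)}.
$$
Hence $\rho_k\le1-2k/K\le\lambda_0$. For $k>(K-1)/2$ we have $\rho_k<0$. Thus $s=0$ or $\bar\rho\le\lambda_0$, and Lemma 4 applies. ∎

**Proof of Theorem 4.** In Section A.2, choose $\lambda_0>c$, and take $\eta$ from Lemma 4. The preceding proof covers $n\le2^{KJ(\lambda_0)}$, so assume that $n$ is larger.

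*Case 1: $\rho(\ell_\tau)\le\lambda_0$.* The increments of $\ell_\tau$ are $\beta_k=\binom{K-1-k}{\tau-1}/\binom K\tau$. Hence $\beta_kp_k$ is proportional to $\binom{K-\tau}{k}$.

The thick indices form an interval symmetric about $(K-1)/2$. If $k<(K-\tau)/2$ is thick, its reflection $K-\tau-k$ is also thick and has the same weight. When $s>0$, the weighted mean of the thick indices is therefore at least $(K-\tau)/2$. This gives $\bar\rho\le\rho(\ell_\tau)\le\lambda_0$, and Lemma 4 applies.

*Case 2: $\rho(\ell_\tau)>\lambda_0$.* Then $\tau>\lambda_0K$, so $n2^{-\tau}\le2^{-\delta K}$ with $\delta=\lambda_0-c$. Now take $w=1-\ell_\tau$. It satisfies
$$
Ew(h_Z)=2^{-\tau},\qquad w(0)=1,\qquad 0\le w(h)\le(1-\tau/K)^h\le e^{-\lambda_0h}.
$$
Let $W_d=(w\{h(A_i,d)\})_{i\le n}$, $G(d)=\langle\xi,W_d\rangle$ and $U=2/\delta$. There is a constant $t_0>0$ such that the following event $\mathcal E$ has probability tending to one:
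$$
\|W_d\|_1\le U\ \text{ and }\ |G(d)|\le2\sqrt K\|W_d\|_2\quad\text{for all }d,\qquad \max_dG(d)\ge3t_0\sqrt K.
$$
Indeed, exponential Markov with parameter $\delta K\log2$ gives $P(\|W_d\|_1>U)\le e\,4^{-K}$. The second inequality fails at a fixed $d$ with probability at most $2e^{-2K}$. Union bounds handle both.

For the third inequality, let $i^*$ maximize $\xi_i$. Then $\xi_{i^*}\ge\sqrt{\log n}$ with probability tending to one. By independence of the noise and the assignments, $E|G(A_{i^*})-\xi_{i^*}|\le n2^{-\tau}\to0$.

The combination $\hat d$ maximizes $G(d)+\sum_i(\eta f_i-b)W_{d,i}$. On $\mathcal E$, the second term has absolute value at most $2U$. Hence, for large $K$,
$$
G(\hat d)\ge\max_dG(d)-4U,\qquad\|W_{\hat d}\|_2\ge t_0 .
$$

Set $\vartheta^d=6UW_d/\|W_d\|_2^2$ if $\|W_d\|_2\ge t_0$, and $\vartheta^d=0$ otherwise. Every $A_i$ is at distance at least $h(d,d')/2$ from one of $d$ and $d'$. Therefore, on $\mathcal E$,
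$$
\langle W_d,W_{d'}\rangle\le2Ue^{-\lambda_0h(d,d')/2}.
$$
Choose a constant integer $j$ with $12Ue^{-\lambda_0j/2}\le t_0^2$. On $\mathcal E\cap\{\hat d=d\}$, adding $\vartheta^d$ to $\xi$ raises $G(d)$ by $6U$. It raises $G(d')$ by at most $U$ whenever $h(d,d')>j$. All maximizers after the shift are thus within distance $j$ of $d$.

Let $d_0$ maximize the unshifted $G$, with random tie breaking. It is uniform by invariance. Define $Q_d$ from $\vartheta^d$ as before, and let $\mathcal S^j$ be the set of points within distance $j$ of $\mathcal S$. As in (11),
$$
P(\mathcal E,\hat d\in\mathcal S)\le\sum_{d\in\mathcal S}E[Q_dI\{h(d_0,d)\le j\}]
\le(K+1)^j\Big(\sum_dEQ_d^q\Big)^{1/q}P(d_0\in\mathcal S^j)^{1-1/q}.
$$
Since $\|\vartheta^d\|_2\le6U/t_0$, each $EQ_d^q$ is bounded independently of $K$. By (7),
$$
P(d_0\in\mathcal S^j)\le2(K+1)^je^{-\zeta^2K/(4B)}.
$$
For a sufficiently large fixed $q$, the bound tends to zero. All estimates are uniform in $\tau$, $b$ and $n$. ∎

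**Proof of Theorem 5.** A ball of radius $k$ in $\{-1,1\}^{K-1}$ has uniform probability at most $2Kp_k$. Averaging over centers gives a $z$ whose ball contains $(A_2,\dots,A_K)$ with $\pi$-probability at most $2Kp_k$. With probability at least $1/2$, no patient falls in this ball.

Let $d^\pm=(\pm1,z)$, and define
$$
\varphi(a)=\frac{k-h\{(a_2,\dots,a_K),z\}}{K-1-k},\qquad\mu_\pm(a)=\pm a_1\varphi(a).
$$
Both responses are pairwise with range $2$. Under $\mu_\pm$, the combination $d^\pm$ is better than $d^\mp$ by $2k/(K-1-k)$.

Coordinatewise monotonicity gives $\{\ell(a,d^-)-\ell(a,d^+)\}/\pi(a)=a_1\omega(a)$ with $\omega\ge0$. The empirical advantage of $d^+$ under $\mu_\pm$ is
$$
\Delta_\pm=\pm\sum_i\varphi(A_i)\omega(A_i)-b\sum_iA_{i1}\omega(A_i).
$$
When the ball is empty, every $\varphi(A_i)$ is negative, so $\Delta_+\le\Delta_-$. With the same assignments and priority order, the method cannot then be correct under both responses. The two error probabilities sum to at least $1/2$, so one of them is at least $1/4$. ∎
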